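# Multivariate Generalized Gaussian Distribution: Convergence and Cycles of Reweighting in Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reweighted iteration that Zhang, Wiesel and Greco proposed for maximum likelihood estimation in multivariate generalized Gaussian graphical models. Without sparsity constraints, it is known to converge for every shape parameter $0<\beta<2$. We determine how much of the range $\beta>1$ survives under a graph constraint, in the worst case over samples and initial points. On a chordal graph with $c$ maximal cliques, we prove global convergence when $0<\beta-1<\min\{1/6,\,1/(1+\sqrt{\log_2c})\}$. We then construct open sets of samples on which the iteration has attracting cycles. They show that, as $c\to\infty$, the order $1/\sqrt{\log c}$ is correct for every 3-connected chordal graph, and that the leading constant cannot be improved over the class of chordal graphs. In particular, for every $1<\beta<3/2$, the iteration started at the identity can approach a cycle of period four in a banded model of sufficiently high dimension. Over all graphs with an even number $p\ge4$ of vertices, the worst-case threshold is exactly $1+2/p$.

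## I. Introduction

Many estimators of a scatter matrix are computed by reweighting: the current estimate assigns a weight to each sample, and a Gaussian model is fitted to the weighted data. This is especially attractive in chordal graphical models, where the Gaussian fit is explicit. Zhang, Wiesel and Greco [1] used it for the multivariate generalized Gaussian distribution (MGGD), whose loss $\rho(x)$ is proportional to $x^\beta$. They proved that the chordal maximum likelihood estimate (MLE) solves a convex problem for all $\beta\ge1/2$. We ask for which $\beta$ their iteration finds it.

For $\beta\le1$ the iteration is a majorization-minimization scheme. The monotonicity argument in [1] is stated under the condition $\rho''\ge0$, which means $\beta\geq1$. However, it needs $\rho$ to lie below its tangents, and so it actually covers concave $\rho$. Without a graph constraint, concavity is unnecessary. Convergence for $\beta<1$ was studied in [2], [3], and the iteration coincides with that of Cohen and Peng for $\ell_{2\beta}$ Lewis weights, which is a contraction for all $0<\beta<2$ [4]. Work on structured models includes $t$ likelihoods [5], the asymptotics of graphical M-estimators [6], the quality of stationary points [7], and penalized reweighting for concave losses [8]. We know of no earlier global convergence proof, or counterexample, for the graphical iteration with $1<\beta<2$.

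The first part of the paper proves convergence beyond the concave range. We give a Lyapunov function of two consecutive iterates, which works up to $\beta\approx1+1/\sqrt{\log_2c}$ on chordal graphs with a large number $c$ of maximal cliques. The sample size and the sizes of the cliques play no role.

The second part contains our main result: this range cannot be enlarged asymptotically. Every 3-connected chordal graph with enough cliques has samples that trap the iteration in a cycle. The obstruction is global, since the MLE is locally attracting for all $1<\beta<3/2$. That local statement parallels Osborne's result for reweighted $\ell_r$ regression with $r<3$ [9]; see [10] for its history and for a modified regression algorithm. Finally, we show that without chordality the range can shrink to $1+2/p$, and no further.

Section II collects background. Sections III and IV treat convergence and cycles in chordal models, Section V treats general graphs, and Section VI lists what remains open. A scalar inequality is proved in the appendix.

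We write $\preceq$ for the semidefinite order, $\mathbf 1$ for the all-ones vector, $e_j$ for the coordinate vectors, and $x_+=\max(x,0)$. The principal submatrix of $W$ on a set $Q$ is $W_Q$, and $[W_Q^{-1}]$ is its inverse padded with zeros.

## II. Preliminaries

### A. The reweighted iteration

Let $G$ be a graph on $p$ vertices. A symmetric matrix is *$G$-sparse* if its off-diagonal entries vanish outside the edges. Let $\mathcal P_G$ be the cone of positive definite $G$-sparse matrices. Unless stated otherwise, a sample consists of nonzero vectors $z_1,\dots,z_n$ that span $\mathbb R^p$. Throughout,
$$a=\beta-1>0,\qquad q_i(K)=z_i^TKz_i .$$
After the data are rescaled to remove constants, the MLE $K^*$ of the inverse scatter matrix minimizes the strictly convex function
$$\frac1\beta\sum_iq_i(K)^\beta-\log\det K,\qquad K\in\mathcal P_G.$$

For positive weights $w$, let $\Gamma(w)$ minimize $\sum_iw_iq_i(K)-\log\det K$ over $\mathcal P_G$. It is characterized by
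$$\sum_iw_iq_i(H)=\operatorname{tr}\big(\Gamma(w)^{-1}H\big)\quad\text{for all $G$-sparse }H.\tag{1}$$
The iteration of [1] is
$$K_{m+1}=T(K_m),\qquad T(K)=\Gamma\big(q_1(K)^a,\dots,q_n(K)^a\big).\tag{2}$$
Its only fixed point is $K^*$.

We define $\beta^*(G)$ as the supremum of all $B$ such that (2) converges for every $\beta\in(1,B)$, every sample and every $K_0\in\mathcal P_G$. Since $T(tK)=t^{-a}T(K)$, we always have $\beta^*(G)\le2$. Equality holds for complete graphs [4].

Multiplying $z_i$ by $\nu_i^{1/(2\beta)}$ has the same effect on $T$ as replacing the weight $q_i^a$ by $\nu_iq_i^a$. We may therefore give the points arbitrary positive *masses* $\nu_i$, and split a point into copies without changing $T$.

### B. Chordal graphs

We use the following standard facts [11], [12]. The maximal cliques of a chordal graph can be listed as $Q_1,\dots,Q_c$, starting from any of them, so that each separator $J_j=Q_j\cap(Q_1\cup\dots\cup Q_{j-1})$ lies in an earlier clique. Each $Q_j$ adds a new vertex, so $p\ge\omega+c-1$, where $\omega$ is the largest clique size.

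Number the vertices clique by clique. Then the set $\mathrm{pa}(v)$ of earlier neighbors of $v$ is a clique. We call $v$ *closing* if $\mathrm{pa}(v)\cup\{v\}$ is a maximal clique. There are exactly $c$ closing vertices.

If $G$ is $d$-connected and $c\ge2$, every separator has at least $d$ vertices. In that case $1,\dots,d$ form a clique, none of them is closing, and $|\mathrm{pa}(v)|\ge d$ for $v>d$. An example is the *band graph of order $d$*, in which $u$ and $v$ are adjacent when $0<|u-v|\le d$. It has $c=p-d$.

Every $K\in\mathcal P_G$ factors as $K=CC^T$, where $C$ has a positive diagonal and its column $v$ is supported on $\mathrm{pa}(v)\cup\{v\}$. With $W=\sum_iw_iz_iz_i^T$, the Gaussian step satisfies
$$\Gamma(w)=\sum_{j=1}^c[W_{Q_j}^{-1}]-\sum_{j=2}^c[W_{J_j}^{-1}],\tag{3}$$
$$q_i(\Gamma(w))=\sum_{v=1}^p\frac{r_{iv}^2}{\sum_kw_kr_{kv}^2}.\tag{4}$$
Here $r_{iv}$ are the residuals in the $w$-weighted regression of variable $v$ on $\mathrm{pa}(v)$. These formulas only require the sample to have full rank on each clique.

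### C. Attracting cycles

An orbit of minimal period $k$ of a smooth map is *attracting* if the derivative of the $k$-th iterate has spectral radius less than one on it. We use three elementary facts.

- **(F1)** An attracting cycle persists under small smooth perturbations of the map. A neighborhood of any given point of its basin stays in the basin.
- **(F2)** The map $f\circ g$ has an attracting cycle of period $k$ if and only if $g\circ f$ has one.
- **(F3)** If $0<a<1$, an attracting cycle of $F$ lifts to an attracting cycle of the same period of $(\theta,s)\mapsto(F(\theta),f(\theta)-as)$.

## III. Convergence in chordal MGGD

**Theorem 1.** *Let $G$ be chordal with $c$ maximal cliques.*

*(a) If $0<a\le1/6$ and $a<1/(1+\sqrt{\log_2c})$, then (2) converges to $K^*$ for every sample and every $K_0\in\mathcal P_G$.*

*(b) The eigenvalues of $DT(K^*)$ lie in $[-2a,0]$. Hence $K^*$ is locally attracting for $1<\beta<3/2$.*

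Part (a) covers $1<\beta\le7/6$ on every chordal graph with fewer than $2^{25}$ maximal cliques. Its proof uses a dissipation inequality, in the spirit of [13], in place of descent of the objective. We need two lemmas. The first extends the comparison argument of [4, Lemma 3.2] to chordal graphs. Let $\operatorname{dist}(K,K')$ be the Thompson metric, that is, the least $t$ with $e^{-t}K\preceq K'\preceq e^tK$.

**Lemma 1.** $\operatorname{dist}(T(K),T(K'))\le\log c+a\operatorname{dist}(K,K')$.

*Proof.* Let $t=\operatorname{dist}(K,K')$, and let $W,W'$ be the corresponding weighted matrices. Then $W'\succeq e^{-at}W$. By (1), $W_Q=(T(K)^{-1})_Q$ for each clique $Q$, and a Schur complement gives $[W_Q^{-1}]\preceq T(K)$. By (3),
$$T(K')\preceq\sum_j[(W'_{Q_j})^{-1}]\preceq e^{at}\sum_j[W_{Q_j}^{-1}]\preceq c\,e^{at}\,T(K).$$
The same holds with $K$ and $K'$ exchanged. ∎

The second lemma is proved in the appendix.

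**Lemma 2.** *Let $0<a\le1/6$, $r>0$ and $\tau\ge2^{1-1/a}$. Then*
$$D(\tau,r):=\tau^2+2\tau(a-\beta r)+2r^2-r^{2-2a}\ge0,$$
*with equality only at $\tau=r=1$.*

*Proof of Theorem 1.* (a) Write $q_{i,m}=q_i(K_m)$ and
$$\tau_{i,m}=(q_{i,m-1}/q_{i,m})^a,\qquad r_{i,m}=(q_{i,m+1}/q_{i,m})^{1/2}.$$
Lemma 1 with $K'=K^*$ shows that the iterates stay in a compact subset of $\mathcal P_G$. Applied to consecutive iterates, it gives $\limsup_m\operatorname{dist}(K_m,K_{m-1})\le(\log c)/(1-a)$. Therefore
$$\liminf_m\tau_{i,m}\ge c^{-a/(1-a)}>2^{1-1/a}.$$
The strict inequality is the hypothesis $\sqrt{\log_2c}<(1-a)/a$. So Lemma 2 applies for all large $m$.

Let $K_m=C_mC_m^T$ as in Section II-B. The matrix $C_mC_{m+1}^T+C_{m+1}C_m^T$ is $G$-sparse. Substituting it in (1), and using the Cauchy–Schwarz inequality and $x\ge1+\log x$, we get
$$\sum_iq_{i,m-1}^a\sqrt{q_{i,m}q_{i,m+1}}\ \ge\ \sum_v\frac{(C_{m+1})_{vv}}{(C_m)_{vv}}\ \ge\ p+\frac12\log\frac{\det K_{m+1}}{\det K_m}.\tag{5}$$
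Substituting $H=K_m$ in (1) gives $\sum_iq_{i,m-1}^aq_{i,m}=p$.

Put $F_m=\sum_iq_{i,m-1}^{2a}q_{i,m}^{1-a}$ and $\Lambda_m=F_m+\beta\log\det K_m$. Expanding $D$ and applying (5) yields
$$\sum_iq_{i,m}^\beta D(\tau_{i,m},r_{i,m})=F_m-F_{m+1}+2\beta p-2\beta\sum_iq_{i,m-1}^a\sqrt{q_{i,m}q_{i,m+1}}\ \le\ \Lambda_m-\Lambda_{m+1}.$$
The sequence $\Lambda_m$ is bounded, so $D(\tau_{i,m},r_{i,m})\to0$. By compactness and Lemma 2, $\tau_{i,m}\to1$. The weights defining $K_m$ and $T(K_m)$ thus have ratios tending to one. Every limit point is therefore a fixed point of $T$, and equals $K^*$.

(b) Let $K=K^*=CC^T$ and $\langle H,H'\rangle=\operatorname{tr}(K^{-1}HK^{-1}H')$. Differentiating (1) gives
$$\langle DT(K)[H],H'\rangle=-a\sum_iq_i(K)^{a-1}q_i(H)q_i(H').$$
So $DT(K)$ is self-adjoint and negative semidefinite. On matrices with the pattern of $C$, the map $X\mapsto CX^T+XC^T$ is injective. By a dimension count, every $G$-sparse $H$ has this form. The matrix $XX^T$ is $G$-sparse and $Y=C^{-1}X$ is triangular. Hence
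$$\sum_iq_i(K)^{a-1}q_i(H)^2\le4\sum_iq_i(K)^aq_i(XX^T)=4\|Y\|_F^2\le2\|Y+Y^T\|_F^2=2\langle H,H\rangle.\qquad∎$$

## IV. Cycles in chordal MGGD

For small $a$, Theorem 1 allows roughly $2^{1/a^2}$ maximal cliques. We now show that both the exponent $1/a^2$ and the base $2$ are optimal. For $d\ge3$ let
$$\gamma_d=\frac{2(d-1)}{d-2},$$
which decreases from $\gamma_3=4$ to the limit $2$.

**Theorem 2.** *Fix $d\ge3$, $\gamma>\gamma_d$ and $0<a_0<1/2$. There is a constant $C_0$ with the following property. Let $0<a\le a_0$, let $G$ be a $d$-connected chordal graph with*
$$c\ge\gamma^{1/a^2}e^{C_0/a}$$
*maximal cliques, and let $n\ge p$.*

*(a) For a nonempty open set of samples of size $n$, the iteration (2) has an attracting cycle of period $d+1$.*

*(b) If $G$ is the band graph of order $d$, the open set can be chosen so that the iteration started at $K_0=I$ approaches this cycle.*

**Corollary 1.** *(a) Fix $d\ge3$. Uniformly over $d$-connected chordal graphs, as $c\to\infty$,*
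$$1-o(1)\le(\beta^*(G)-1)\sqrt{\log_2c}\le\sqrt{\log_2\gamma_d}+o(1).$$
*(b) As $p\to\infty$, the minimum of $\beta^*(G)$ over chordal graphs on $p$ vertices is*
$$1+\frac{1+o(1)}{\sqrt{\log_2p}}.$$

*Proof.* The lower bounds follow from Theorem 1 and $c\le p$. For the upper bound, fix $\eta>0$ and take $a=(1+\eta)\sqrt{\log\gamma/\log c}$. Then $\gamma^{1/a^2}e^{C_0/a}=c^{(1+\eta)^{-2}+o(1)}$, so Theorem 2 applies for large $c$. Let $\eta\to0$ and $\gamma\to\gamma_d$. For (b), use band graphs, letting first $p$ and then $d$ tend to infinity. ∎

Some connectivity assumption is necessary. For a disjoint union of cliques, Lemma 1 holds without the term $\log c$, and so $\beta^*=2$. We also note that the band graph of order three and the initial point $I$ are those of the first experiment in [1], though with a different shape and dimension.

The proof of Theorem 2 has two parts. We first reduce every $d$-connected chordal model to a single iteration on matrices of size $d+1$. We then construct a cycle of that iteration.

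### A. Reduction to a fixed dimension

Let $N=d+1$, and index the coordinates of $\mathbb R^N$ by $0,\dots,d$ modulo $N$. For a positive definite $N\times N$ matrix $S$, put
$$\sigma(S)=(\mathbf 1^TS^{-1}\mathbf 1)^{-1},\qquad A(S)=\sigma(S)S^{-1},\qquad\lambda(S)=A(S)\mathbf 1.$$
The vector $\lambda(S)$ minimizes $\lambda^TS\lambda$ subject to $\mathbf 1^T\lambda=1$, and the minimum is $\sigma(S)$. Let $\nu$ be a positive measure on finitely many nonzero points that span $\mathbb R^N$. For $\delta>0$ define
$$W(\lambda,A)=\sum_x\nu(x)\big((\lambda^Tx)^2+\delta\,x^TAx\big)^a\,xx^T,\qquad\Phi(S)=W(\lambda(S),A(S)).\tag{6}$$

**Proposition 1.** *Let $d\ge1$ and $0<a<1$, and let $G$ be a $d$-connected chordal graph with $c\ge2$. Suppose that $\nu$ has at most $c+d$ points, and that $\Phi$ with $\delta=1/(c-1)$ has an attracting cycle. Then, for each $n\ge p$, the map $T$ has an attracting cycle of the same period on a nonempty open set of samples.*

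*Proof.* Index the sample by the points of $\nu$, with their masses, and by $\omega-1-d$ extra points of mass one. This uses at most $p$ indices. We regard each variable as a vector over these indices.

Let $y_0=x_0$ and $y_l=x_l-x_0$ for $1\le l\le d$, all extended by zero to the extra points. Let $y_{d+1},\dots,y_{\omega-1}$ be the indicators of the extra points. These $\omega$ vectors are linearly independent. Set $\xi_v=y_0$ if $v$ is closing, and $\xi_v=y_{|\mathrm{pa}(v)|+1}$ otherwise.

Given variables $Z_1,\dots,Z_p$ and $\varepsilon\ne0$, let $Z[J]$ be the divided difference of the values $Z_u$, $u\in J$, at the nodes $\varepsilon u$. Thus $Z[\{u\}]=Z_u$, and
$$Z[J\setminus\{u\}]-Z[J\setminus\{v\}]=\varepsilon(v-u)Z[J]\quad\text{for distinct }u,v\in J.\tag{7}$$
Define the variables of the sample recursively by $Z[\mathrm{pa}(v)\cup\{v\}]=\xi_v$.

We claim that $Z[J]$ is a polynomial in $\varepsilon$ for every nonempty clique $J$, and that its value at $\varepsilon=0$ is $y_{|J|}$ if $J$ is not maximal. We use induction on the last vertex $v$ of $J$ and, for fixed $v$, downward induction on $|J|$. If $J=\mathrm{pa}(v)\cup\{v\}$, the claim is the definition. Otherwise choose $u\in\mathrm{pa}(v)\setminus J$ and put $J'=J\cup\{u\}$. By (7),
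$$Z[J]=Z[J'\setminus\{v\}]+\varepsilon(v-u)Z[J'].$$
The set $J'\setminus\{v\}$ is a non-maximal clique of size $|J|$ with an earlier last vertex. This proves the claim.

Fix $v$, let $m=|\mathrm{pa}(v)|$, and take a chain $I_1\subset\dots\subset I_m=\mathrm{pa}(v)$ with $|I_l|=l$. The parents of $v$ span the same space as $Z[I_1],\dots,Z[I_m]$. Modulo this space, $Z_v$ is a nonzero multiple of $\xi_v$. The $v$-th term of (4) is therefore that of the regression of $\xi_v$ on $Z[I_1],\dots,Z[I_m]$. At $\varepsilon=0$ these regressors become $y_1,\dots,y_m$, which are independent of $\xi_v$. Hence the sample has full rank on every clique for small $\varepsilon\neq0$, and the weight map
$$w\mapsto\big(\nu_i\,q_i(\Gamma(w))^a\big)_i$$
extends smoothly to $\varepsilon=0$.

We now compute this map at $\varepsilon=0$. Let $S=\sum_xw_xxx^T$, summed over the points of $\nu$. At such a point, each closing vertex contributes $(\lambda(S)^Tx)^2/\sigma(S)$ to (4). The vertices $1,\dots,d$ and one closing vertex together contribute $x^TS^{-1}x$, by Gram–Schmidt. The remaining non-closing vertices contribute nothing. Thus
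$$q_x=x^TS^{-1}x+(c-1)\frac{(\lambda(S)^Tx)^2}{\sigma(S)},\tag{8}$$
and $S$ is mapped to $((c-1)/\sigma(S))^a\,\Phi(S)$. Since $\Phi(tS)=\Phi(S)$, this map has the form in (F3) in the coordinates $(S/\sigma(S),\log\sigma(S))$. By (F2) and (F3) it inherits the cycle of $\Phi$.

At the extra point belonging to $y_l$, the weight evolves separately by $w\mapsto(n_l/w)^a$, where $n_l=\#\{v:\xi_v=y_l\}$. We have $n_l\ge1$, because the claim, applied to a non-maximal clique of size $l$, puts $y_l$ in the span of the $\xi_v$. Each of these scalar maps has an attracting fixed point.

So the weight map has an attracting cycle at $\varepsilon=0$, and by (F1) also for small $\varepsilon\ne0$. By (F2), so does $T$. Split points until there are $n$. The map $T$ is smooth in the sample nearby, and spanning samples are open and dense. Another application of (F1) finishes the proof. ∎

**Example 1.** Let $d=1$, and let $\nu$ put unit masses on $e_0$ and $e_1$. By (8), $t=\log(S_{00}/S_{11})$ evolves by $t\mapsto-f(t)$, where
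$$f(t)=a\Big(t+\log\frac{1+ce^t}{c+e^t}\Big).$$
This function is odd and strictly concave for $t>0$, with $f'(0)=2ac/(c+1)$ and $f'(\infty)=a$. If $f'(0)>1>a$, it has a positive fixed point at which $0<f'<1$. So every connected chordal graph with $c\ge2$ has attracting cycles of period two when $3/2+1/(2c)<\beta<2$. Here the fixed point is unstable. Theorem 1(b) excludes this mechanism for $\beta<3/2$.

### B. A cycle of the reduced iteration

**Proposition 2.** *Fix $d,\gamma,a_0$ as in Theorem 2. There are constants $M$ and $n_0$ such that, whenever $0<a\le a_0$ and $0<\delta\le\gamma^{-1/a^2}e^{-2M/a}$, some measure $\nu$ on at most $n_0$ points gives $\Phi$ an attracting cycle of period $N$. Along this cycle, $\lambda(S)$ runs through $e_0,\dots,e_d$.*

We take $\nu$ invariant under the cyclic shift $P:e_j\mapsto e_{j+1}$. Then $\Phi(PSP^T)=P\Phi(S)P^T$, so it suffices to design one step of the cycle. A similar symmetry is used for the heavy-ball method in [14]. Note that $\lambda(W)=e_1$ if and only if
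$$\Delta(W):=(W_{1,1+k}-W_{1,1})_{k=1}^d=0.$$
Below, "constant" and $O(1)$ allow dependence only on $d,\gamma,a_0$, and not on $M$.

*Proof.* **Step 1: balancing at $\delta=0$.** For a random vector $Y\in\mathbb R^N$, let $\nu_Y$ be the sum of the laws of its $N$ cyclic shifts. With $\nu=\nu_Y$, $\delta=0$ and $\lambda=e_0$, the entry $W_{1,1+k}$ equals
$$R_k(Y)=\mathbb E\sum_{m=0}^d|Y_m|^{2a}\,Y_{m+1}Y_{m+1+k}.$$
Write $\Delta(Y)=(R_k-R_0)_{k=1}^d$. We use $2d$ patterns, in which all random signs are independent and uniform.

*(i)* All entries are random signs. Then $\Delta(Y)=-N\mathbf 1$.

*(ii)* $Y=(0,\pm\ell,s_1,\dots,s_{d-1})$ with a random sign, where
$$\ell=\gamma^{1/(2a)},\qquad s_1=\tfrac12,\qquad s_j=\frac{d-j}{d-2}\quad(2\le j\le d).$$
Call its vector $\Delta^*$. The term $m=0$ vanishes, the terms linear in $\pm\ell$ average to zero, and $\ell^{2a}=\gamma$. Hence $\Delta^*=O(1)$. Its first coordinate is positive:
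$$\Delta_1^*=\frac\gamma4-\frac1{d-2}\sum_{j=2}^{d-1}s_{j-1}^{2a}s_j\ \ge\ \frac\gamma4-\frac{d-1}{2(d-2)}=\frac{\gamma-\gamma_d}4.\tag{9}$$

*(iii)* For each $2\le k\le d$ and each fixed choice of sign, let $Y_1=1$ and $Y_{1+k}=\pm U$, where $U\geq1$ is a large constant. If $k<d$, let $Y_0$ be a random sign. All other entries are zero. Then only $R_0$ and $R_k$ are nonzero. For $k<d$ we have $R_k=\pm U$ and $R_0\le1+U^{2a}$. For $k=d$ we have $R_d=\pm U^{1+2a}$ and $R_0=U^{2a}$. In both cases
$$\Delta(Y)=\kappa_k(\pm e_k-\theta_k\mathbf 1),\qquad U\le\kappa_k\le U^2,\quad0<\theta_k\le2U^{2a_0-1}.$$

Give pattern (ii) mass one, and give the patterns (iii) the masses $\big(1+(\pm(\Delta_1^*-\Delta_k^*))_+\big)/\kappa_k$. Their vectors add up to $(\Delta_1^*-\theta)\mathbf 1$, where $\theta=\sum_k(2+|\Delta_1^*-\Delta_k^*|)\theta_k$. By (9), we can fix $U$ so that $\theta\le\Delta_1^*/2$. Give pattern (i) the mass $(\Delta_1^*-\theta)/N$.

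Let $V$ be the matrix whose columns are the $2d$ vectors $\Delta(Y)$. We have found masses $\alpha^0$, bounded above and below by positive constants, with $V\alpha^0=0$. Bounded combinations of the columns give $\mathbf 1,e_2,\dots,e_d$. So $V$ has a right inverse $V^+$ of norm $O(1)$.

**Step 2: the support of $\nu$.** Define $\zeta>0$ by $\zeta^2=\gamma^{-1/a^2}e^{-M/a}$. Then
$$\zeta^{2a}\ell^2=e^{-M},\qquad\delta/\zeta^2\le e^{-M/a},\qquad\zeta^{1-2a}\le e^{-(1-2a_0)M/(2a)}.\tag{10}$$
We write $E$ for any bound of the form $e^{O(1)/a}$. By (10), $E\delta/\zeta^2$ and $ME\zeta^{1-2a}$ tend to zero as $M\to\infty$, uniformly in $a$ and $\delta$.

The measure $\nu$ has two parts.

- *Main points.* Replace every zero entry of every pattern by $\zeta$ times an independent random sign. Take the corresponding measures $\nu_Y$ with masses $\alpha_j\in[\alpha_j^0/2,\,2\alpha_j^0]$.
- *Auxiliary points.* Fix a set $\mathcal T\subset[2,3]^d$ such that the matrices $tt^T$, $t\in\mathcal T$, form a basis of the symmetric matrices. Such a set exists because no nonzero quadratic form vanishes on a cube. Give the point $(0,t)\pm\zeta\mathbf 1$, and each of its shifts, a mass $\mu_{t,\pm}\in[0,1/M]$.

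The number of points is at most a constant $n_0$. Each point has norm at most $E$. Each coordinate is either $\pm\zeta$ or at least $1/d$ in absolute value.

Let $A\succeq0$ satisfy $\delta x^TAx\le\zeta^2$ at all these points, and put $W=W(e_0,A)$. Then $\|W\|\le E$, and pattern (i) gives $\|W^{-1}\|=O(1)$. Hence $\|A(W)\|\le\bar A$ for some $\bar A=e^{O(1)/a}$ that does not depend on $M$. For large $M$, every $A$ with $0\preceq A\preceq\bar AI$ satisfies the condition just imposed. Let $\Omega$ be the compact convex set of triples $(\alpha,\mu,A)$ in the stated ranges.

**Step 3: two estimates on $\Omega$.** Write $\Delta(W)=V\alpha+\mathrm{err}$. The error has four sources:

- The term $\delta x^TAx$ contributes at most $E\delta/\zeta^2$.
- Main points with $|x_0|=\zeta$ contribute $O(\zeta^{2a}\ell^2)$.
- The other main points have $|x_0|^{2a}=O(1)$, so changing their zeros contributes $O(\zeta\ell)$.
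- Auxiliary points contribute $O(1/M)$.

By (10), $\mathrm{err}\to0$ uniformly as $M\to\infty$.

Next, the derivative of $W(\lambda,A)$ with respect to $\lambda$ at $e_0$ is $\eta\mapsto\Theta(\eta,\cdot,\cdot)$, where
$$\Theta=\sum_x\nu(x)\,g(x)\,x\otimes x\otimes x,\qquad g(x)=2a\,x_0\,(x_0^2+\delta x^TAx)^{a-1}.$$
Let $\Theta'$ be this sum without the unshifted auxiliary points. We claim that $\|\Theta'\|\le E$.

Points with $|x_0|\ge1/d$ have $|g(x)|\le d$. The remaining points of $\Theta'$ are main points with $x_0=\pm\zeta$. They form pairs of equal mass that differ only in this sign. On the segment joining a pair, the function $(\zeta^2+\delta x^TAx)^{a-1}x\otimes x\otimes x$ has derivative at most $E\zeta^{2a-2}$, because $\delta\le\zeta^2$. So the pair contributes at most $2a\zeta\cdot2\zeta\cdot E\zeta^{2a-2}\le E$. This proves the claim.

**Step 4: choosing the masses.** Let $u(x)=(x_j-x_0)_{j=1}^d$. The restriction of $\Theta(\cdot,\cdot,e_1)$ to $\mathbf 1^\perp$ has, in the basis $e_j-e_0$, the matrix
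$$B=\sum_x\nu(x)\,g(x)\,x_1\,u(x)u(x)^T.$$
The part coming from $\Theta'$ can be written as $-\sum_tb_t\,tt^T$ with $|b_t|\le E$. At the point $x=(0,t)\pm\zeta\mathbf 1$ we have $u(x)=t$ and $h_{t,\pm}:=|g(x)|x_1\ge a\zeta^{2a-1}$. Therefore
$$B=\sum_{t\in\mathcal T}(\mu_{t,+}h_{t,+}-\mu_{t,-}h_{t,-}-b_t)\,tt^T.$$

Consider the continuous map on $\Omega$ given by
$$\alpha'=\alpha^0-V^+\mathrm{err},\qquad\mu'_{t,\pm}=\frac{(\pm b_t)_+}{h_{t,\pm}},\qquad A'=P^TA(W)P.$$
For large $M$ it maps $\Omega$ into itself. Indeed, $\mathrm{err}$ is small, $\mu'_{t,\pm}\le E\zeta^{1-2a}\le1/M$, and $\|A'\|\le\bar A$. By Brouwer's theorem it has a fixed point. We take $\nu$ from this fixed point and discard points of mass zero.

At the fixed point, $\Delta(W)=0$ and $B=0$. The matrix $S=P^TWP$ has $\lambda(S)=e_0$ and $A(S)=A$. Hence $\Phi(S)=W=PSP^T$, and the matrices $P^jSP^{-j}$ form a cycle of period $N$.

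**Step 5: stability.** By the chain rule, $D\Phi(S)=\mathcal X\circ D\lambda(S)+\mathcal R$. Here $\mathcal X\eta=\Theta(\eta,\cdot,\cdot)$, and $\mathcal R$ is the derivative through $A(S)$. The bounds on $W$ and $W^{-1}$ give $\|D\lambda(S)\|,\|DA(S)\|\le E$. Differentiating (6) in $A$ then gives $\|\mathcal R\|\le E\delta/\zeta^2$. The unshifted auxiliary points satisfy $\mu_{t,\pm}|g(x)|\le|b_t|$, so $\|\mathcal X\|\le E$. The same decomposition and bounds hold at $W$, by symmetry.

The range of $D\lambda(S)$ lies in $\mathbf 1^\perp$. Let $\eta\perp\mathbf 1$ and $H=\mathcal X\eta$. Since $B=0$, the vector $He_1$ is a multiple of $\mathbf 1$. Also, $W^{-1}\mathbf 1$ is a multiple of $e_1$. Its derivative in the direction $H$, namely $-W^{-1}HW^{-1}\mathbf 1$, is thus parallel to $W^{-1}\mathbf 1$. After normalization, $D\lambda(W)[H]=0$.

So the only term of $D\Phi(W)D\Phi(S)$ without a factor of type $\mathcal R$ vanishes, and
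$$\|D(\Phi^2)(S)\|\le E\delta/\zeta^2<1$$
for large $M$. By symmetry this holds at every point of the cycle, which is therefore attracting. ∎

*Proof of Theorem 2.* (a) Take $C_0$ so large that the hypothesis gives $c-1\ge\gamma^{1/a^2}e^{2M/a}$ and $c\ge n_0$. Then apply Propositions 2 and 1.

(b) Here $\omega=d+1$, so there are no extra points. We choose the variables in Proposition 1 differently. Let $S$ be the point with $\lambda(S)=e_0$ on the cycle of the map following (8). The form $x^TS^{-1}x-x_0^2/\sigma(S)$ is positive semidefinite, with kernel spanned by $\mathbf 1$. So it equals $Z_1^2+\dots+Z_d^2$ for some basis $Z_1,\dots,Z_d$ of the span of $y_1,\dots,y_d$. Put
$$Z_v=Z_{v-d}+\varepsilon x_0\quad(d<v<p),\qquad Z_p=\sqrt{c/\sigma(S)}\;x_0.$$
For $v>d$, the $v$-th term of (4) is that of the regression of $x_0$ on $Z_{v-d},\dots,Z_{v-1}$. At $\varepsilon=0$ these are a permutation of $Z_1,\dots,Z_d$. The weight map therefore extends smoothly to the same limit (8).

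Now multiply each $Z_v$ with $d<v<p$ by $\varepsilon$, which leaves (4) unchanged. As $\varepsilon\to0$, the quantity $q_x(I)=\sum_vZ_v^2$ tends to the right side of (8) at $S$. The initial weights thus tend to a point of the limiting cycle. By (F1), $I$ lies in the basin for small $\varepsilon$, and it stays there when the sample is split and perturbed. ∎

## V. Non-chordal graphs

The experiments in [1] also apply (2) to a non-chordal graph. In that generality, the guaranteed range is much shorter.

**Theorem 3.** *(a) For every graph on $p\ge2$ vertices and $1<\beta<1+2/p$, the iteration converges for every sample and every initial point.*

*(b) Let $p\ge4$ be even, let $G$ be the complete bipartite graph with two parts of size $p/2$, and let $1+2/p<\beta<2$. For each $n\geq p$, the iteration has an attracting cycle of period two on a nonempty open set of samples. Hence $\beta^*(G)=1+2/p$.*

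*Proof.* (a) In the variables $t_i=\log w_i$, the iteration is $t\mapsto af(t)$, with $f_i(t)=\log q_i(\Gamma(e^t))$. Fix $t$ and change coordinates so that $\Gamma(e^t)=I$. Let $\Pi$ be the orthogonal projection onto the transformed space of $G$-sparse matrices, which contains $I$. Put $u_k=z_k/\|z_k\|$.

Differentiating (1) in a direction $\dot t$ gives
$$\dot f_i-\dot f_j=-\sum_kw_k\|z_k\|^2\,\dot t_k\,u_k^THu_k,\qquad H=\Pi(u_iu_i^T-u_ju_j^T).$$
Here $\operatorname{tr}H=0$ and $\|H\|_F^2\le2$. By (1), the numbers $w_k\|z_k\|^2/p$ form a probability distribution, under which $\chi_k=u_k^THu_k$ has mean zero. Let $h_-$ and $h_+$ be the extreme eigenvalues of $H$. Averaging $(h_+-\chi)(\chi-h_-)\ge0$, as in [15], gives $\mathbb E\chi^2\le-h_-h_+\le\|H\|_F^2/2\le1$.

With $\operatorname{osc}=\max-\min$, it follows that $\operatorname{osc}(\dot f)\le(p/2)\operatorname{osc}(\dot t)$. Since $ap/2<1$, the iteration is a contraction modulo multiples of $\mathbf 1$. Finally, $f(t+s\mathbf 1)=f(t)-s\mathbf 1$. The mean $s_m$ of the log-weights thus satisfies $s_{m+1}=-as_m+b_m$ with $b_m$ convergent, so it converges as well.

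(b) Take the two points $z_\pm=(\mathbf 1,\pm\mathbf 1)/\sqrt p$, and let $P_\pm=z_\pm z_\pm^T$. For $\kappa_\pm>0$, the matrix
$$K=\tfrac12(\kappa_++\kappa_-)I+\tfrac12(\kappa_+-\kappa_-)(P_+-P_-)$$
lies in $\mathcal P_G$ and has $q_\pm(K)=\kappa_\pm$. It equals $\Gamma(w)$ for $w_\pm=1/\kappa_\pm+(p-2)/(\kappa_++\kappa_-)$. Indeed, $w_+P_++w_-P_--K^{-1}$ is a multiple of $p(P_++P_-)-2I$, which vanishes on the diagonal and on the edges.

With $y=\log(\kappa_-/\kappa_+)$, we have $\log(w_+/w_-)=h(y)$, where
$$h(y)=y-\log\frac{1+(p-1)e^y}{p-1+e^y},\qquad h'(y)=1-\frac{p(p-2)}{(p-1)^2+1+2(p-1)\cosh y}.$$
The function $h$ is odd, and $h'$ increases strictly from $2/p$ to $1$ on $[0,\infty)$. So every positive pair $w$ arises in this way, and the iteration reads $h(y_{m+1})=-ay_m$.

For $2/p<a<1$ there is $y_*>0$ with $h(y_*)=ay_*$ and $h'(y_*)>a$. Thus $\{y_*,-y_*\}$ is an attracting cycle, and it lifts to $T$ by (F3) and (F2). The implicit function theorem, applied to (1), shows that $T$ is smooth in the sample near the cycle. Split the two points and perturb them to a spanning sample, using (F1). ∎

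## VI. Discussion

The iteration converges up to $\beta=2$ on complete graphs. Its worst-case threshold is $1+(1+o(1))/\sqrt{\log_2p}$ over chordal graphs, and $1+2/p$ over all graphs for even $p\geq4$. In particular, no $\beta>1$ can be an upper end of a convergence interval that holds for banded models in all dimensions. The convexity theorems of [1] are unaffected, and a convex solver still finds the MLE.

Our counterexamples are worst-case statements. The bad samples have positive probability under any MGGD, but we have not estimated this probability, and our construction needs very large graphs when $\beta$ is close to one. We also leave open the exact constant in Corollary 1(a) for fixed $d$, and the order of $\beta^*-1$ for individual chordal graphs of connectivity one or two, such as trees.

## Appendix

We prove Lemma 2. Let $r_0=2^{-1/(2a)}$, so that $\tau\ge2r_0^2$. The function $(1+1/a)^{2a}$ is increasing in $a$. Hence $(\beta/a)^{2a}\le7^{1/3}<2$, which gives $r_0<a/\beta$.

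*Case $r\ge a/\beta$.* Completing the square gives
$$D=(\tau+a-\beta r)^2+r^2k(1/r),\qquad k(s)=2-s^{2a}-(\beta-as)^2.$$
We have $k(1)=k'(1)=0$. The second derivative $k''(s)=2a(1-2a)s^{2a-2}-2a^2$ is decreasing, and it is positive at $s=1$. So $k$ is strictly convex up to some $s_1>1$ and concave afterwards. Also $k(\beta/a)=2-(\beta/a)^{2a}>0$. Therefore $k>0$ on $(0,\beta/a]\setminus\{1\}$. It follows that $D\ge0$, with equality only at $r=\tau=1$.

*Case $r_0\le r<a/\beta$.* Here $a-\beta r>0$ and $2r^2\ge r^{2-2a}$, so $D\ge\tau^2>0$.

*Case $r=yr_0$ with $0<y<1$.* Here $a-\beta r\ge a(1-y)$. Concavity gives $y^{-2a}-1\le2a(1/y-1)$. Thus
$$r^{2-2a}-2r^2=2r_0^2y^2(y^{-2a}-1)\le4ar_0^2(1-y)\le2\tau(a-\beta r),$$
and again $D\ge\tau^2>0$. ∎
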